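# Placing Green Bridges Optimally: Two Dichotomies by Host Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In green bridges placement, we are given a host graph with edge costs and a family of vertex sets called habitats, and we seek a cheapest edge set that connects each habitat internally. Herkenrath, Fluschnik, Grothe, and Kellerhals proved NP-hardness on several restricted classes of hosts, even when all habitats induce cycles. We determine exactly how far such results extend among the classes closed under induced minors or under topological minors.

With cycle habitats, the problem is solvable in linear time if the class excludes a clique, some $K_{2,t}$, and two necklace graphs as induced minors, and it is NP-hard otherwise. The tractable case is also characterized by a bounded average number of habitats per used edge. With arbitrary habitats, the problem is solvable in polynomial time if the class excludes some $K_{2,t}$ and a necklace of triangles as minors, and it is NP-hard otherwise. Under the Exponential Time Hypothesis, the degree of this polynomial must grow with the excluded graphs, and neither dichotomy extends to subgraph-closed classes.

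## 1 Introduction

Roads and railways cut the land into regions, and a species living in several regions needs green bridges to move between them. Fluschnik and Kellerhals [10] model the regions as the vertices of a *host graph* and the possible bridges as its edges. This leads to the following problem.

**Problem 1.** 1-Reach Green Bridges Placement with Costs (GBP-C)

**Input:** A graph $G=(V,E)$, costs $c\colon E\to\mathbb N$, a set $\mathcal H$ of habitats $H\subseteq V$ with $|H|\ge2$, and a budget $k$.

**Question:** Is there a set $F\subseteq E$ of cost at most $k$ such that $(H,\{e\in F: e\subseteq H\})$ is connected for every $H\in\mathcal H$?

We write GBP for the unit-cost version and call $H$ a *cycle habitat* if $G[H]$ is a cycle.

Herkenrath et al. [12] showed that GBP with cycle habitats is NP-hard even on planar hosts of maximum degree nine. With two-vertex habitats also allowed, their reductions work on cliques, on $K_{2,n}$, and on planar hosts of maximum degree three. They solve instances with cycle habitats in polynomial time if no edge lies in three habitats. The only restriction on the host alone that they prove tractable is maximum degree two. Their experiments also track the *intersection rate*
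$$\lambda=\frac{\sum_{H\in\mathcal H}|E(G[H])|}{\bigl|\bigcup_{H\in\mathcal H}E(G[H])\bigr|}.$$
We ask which classes of hosts admit a hardness proof at all.

**Our contributions.** Call a graph class *closed* if it is closed under induced minors or closed under topological minors. This covers all minor-closed classes, with or without an additional degree bound, as well as classes such as the chordal graphs. In the application, taking an induced minor means discarding regions and merging neighboring ones.

A necklace is a ring of $t$ beads. The beads are triangles in $T_t$, four-cycles in $Q_t$, and diamonds in $D_t$ (see Section 2). For $t\ge3$, a graph is

- *$t$-tame* if it has none of $K_t$, $K_{2,t}$, $Q_t$, $D_t$ as an induced minor;
- *$t$-thin* if it has neither $K_{2,t}$ nor $T_t$ as a minor.

A class is *tame* (*thin*) if there is one $t$ for which all its members are $t$-tame ($t$-thin). Table 1 gives our classification.

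**Table 1.** Complexity of GBP-C on a closed class. The algorithms do not need closure.

| Host class | Cycle habitats | Arbitrary habitats | Examples |
|---|---|---|---|
| thin | linear time (Thm. 2) | polynomial time (Thm. 3) | cacti; minors of wheels |
| tame, not thin | linear time (Thm. 2) | NP-hard† (Thm. 1) | outerplanar graphs; $K_5$-free chordal graphs |
| not tame | NP-hard with unit costs (Thm. 1) | NP-hard with unit costs (Thm. 1) | subcubic graphs of treewidth at most two |

† Unit costs suffice if the class is closed under topological minors.

The main step is a counting result: in a $t$-tame graph, any two non-adjacent vertices lie on boundedly many induced cycles. It follows that, unless P = NP, cycle habitats are tractable on a closed class exactly when their intersection rate is bounded on that class (Corollary 2). Thus the quantity measured in [12] marks the boundary of tractability.

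Two further lower bounds limit improvements of the table. With arbitrary habitats, GBP on $t$-thin hosts is W[1]-hard for the parameter $t$ (Proposition 1). Under the Exponential Time Hypothesis (ETH), some subgraph-closed class is neither tractable nor NP-hard (Proposition 2).

**Further related work.** Restrictions on the habitats are the subject of Herkenrath's thesis [11]. Wallisch et al. [15] and Ellmies and Fluschnik [9] study habitat size and maximum degree for the variants that require diameter two and 2-connectivity, respectively. On complete hosts, GBP is known as Minimum Topic-Connected Overlay [13]. For such hosts, Cohen et al. [4] prove dichotomies by the property required of each habitat. We know of no earlier classification by host class.

Our algorithms use a treewidth bound of Dallard, Milanič, and Štorgel [7]. Bounded treewidth alone is not enough, as the hardness on $K_{2,n}$ [12] shows.

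## 2 Preliminaries

**Graph theory.** Graphs are finite and simple, and we follow Diestel [8]. An *induced minor* arises by deleting vertices and contracting edges. Two vertex sets *touch* if they intersect or are joined by an edge.

For $n\ge3$, a necklace has *joints* $z_1,\dots,z_n$, where $z_{n+1}=z_1$. Its $i$-th *bead* is as follows.

- In $T_n$, it consists of the *base edge* $z_iz_{i+1}$ and a *tip* $a_i$ adjacent to $z_i$ and $z_{i+1}$.
- In $Q_n$, it has two vertices $a_i,b_i$, each adjacent to $z_i$ and $z_{i+1}$.
- In $D_n$, it is the bead of $Q_n$ with the additional edge $a_ib_i$.

We obtain $T_n^\circ$ from $T_n$, and $Q_n^\circ$ from $Q_n$, by splitting every joint into two adjacent joints, one for each of its beads. These graphs are minors of $T_{2n}$ and $Q_{2n}$, respectively. They have maximum degree three, so a graph containing one as a minor also contains it as a topological minor [8].

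Each of $K_n,K_{2,n},T_n,Q_n,D_n$ is an induced minor of its successor. Moreover, $T_n$ is a minor of $Q_n\subseteq D_n$, and $K_{2,t}\subseteq K_{t+2}$. Hence $t$-thin graphs are $(t+2)$-tame.

**Fact 1** ([7]). *For every $t$ there is a number $w=w(t)$ such that every graph with neither $K_t$ nor $K_{2,t}$ as an induced minor has a tree decomposition with bags of size at most $w$.*

**Fact 2** (folklore). *Let $G$ have a tree decomposition with bags of size at most $w$. For every $g\ge1$, a family of connected vertex sets has $g$ pairwise non-touching members or is met by a set of at most $gw$ vertices.*

Indeed, the bags meeting a connected set form a subtree, and sets with disjoint subtrees do not touch. A family of subtrees has $g$ disjoint members or is met by fewer than $g$ nodes.

**Basic observations.** We assume that every $G[H]$ is connected, since otherwise there is no solution. We write $|I|$ for the size of an instance $I$ and count arithmetic operations on costs as single steps.

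An edge is *used* if it lies in a habitat. For cycle habitats, call a set of used edges *omissible* if it has at most one edge in each habitat. As observed in [12, Lemma 1], an optimal solution consists of all used edges except for an omissible set of maximum cost.

**Observation 1.** *Let $G$ be $t$-tame, and let $\rho$ be the Ramsey number $R(t,t)$.*

(i) *If $A,B$ are non-touching connected sets, then fewer than $\rho$ vertices have a neighbor in both.*

(ii) *If $x,y$ are distinct and non-adjacent, then fewer than $\rho$ neighbors of $x$ lie on induced cycles through $x$ and $y$.*

*Proof.* (i) Among $\rho$ such vertices, $t$ are independent. With $A$ and $B$ they give $K_{2,t}$ as an induced minor.

(ii) Removing $x$ and its two neighbors from such a cycle leaves a path containing $y$. Apply (i) to $\{x\}$ and the union of these paths. ∎

We use the standard fact that intervals covering no point more than $s$ times can be split into $s$ families of pairwise disjoint intervals.

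**Observation 2.** *Let $Z$ be a cycle in a graph without a $K_{2,s}$ minor, and let $m\ge3$. Suppose that there are $sm$ disjoint connected sets outside $Z$, each with at least two neighbors on $Z$. Then we can select $m$ of the sets and contract $Z$ to a cycle with edges $e_1,\dots,e_m$ so that the neighbors of the $i$-th selected set on this cycle are exactly the ends of $e_i$.*

*Proof.* Write $Z=z_1\dots z_\ell$. Assign to each set the shortest subpath of the path $z_1\dots z_\ell$ containing its neighbors on $Z$. If an edge $z_jz_{j+1}$ lay in $s$ subpaths, their sets would form a $K_{2,s}$ minor with $\{z_1,\dots,z_j\}$ and $\{z_{j+1},\dots,z_\ell\}$. Hence $m$ of the subpaths are edge-disjoint. Keep one edge of each and contract all other edges of $Z$. ∎

## 3 Lower Bounds

**Theorem 1.** *Let $\mathcal G$ be a closed class.*

(i) *If $\mathcal G$ is not tame, then GBP with cycle habitats is NP-hard on $\mathcal G$, and the intersection rate of such instances is unbounded.*

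(ii) *If $\mathcal G$ is not thin, then GBP-C is NP-hard on $\mathcal G$. If, in addition, $\mathcal G$ is closed under topological minors, then so is GBP.*

We reduce from the following NP-hard problem.

**Problem 2.** Independent Set

**Input:** A graph $J$ on $\{1,\dots,n\}$ and an integer $p$.

**Question:** Is the independence number $\alpha(J)$ at least $p$?

After deleting isolated vertices and adding an isolated edge, we may assume that $n\ge4$, that $J$ has no isolated vertex, and that the edge $\{1,n\}$ forms a component.

**Constructions.** For $s\in\{0,1,2\}$, the graph $\Theta_n^s$ consists of independent vertices $a_1,\dots,a_n$ and two *sides*. Exactly $s$ sides are paths $x_1\dots x_n$ in which $x_i$ is adjacent to $a_i$. Each other side is one vertex adjacent to all $a_i$. Thus $\Theta_n^0=K_{2,n}$, and $\Theta_n^2$ is a ladder with subdivided rungs.

Part (a) below adapts Constructions 2 and 4 of [12]. The isolated edge of $J$ lets us do without their two-vertex habitats and crowns.

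**Construction 1.** For every edge $ij$ of $J$ with $i<j$, create a habitat $H_{ij}$.

(a) On the host $\Theta_n^s$, it consists of $a_i$, $a_j$, each one-vertex side, and the subpath $x_i\dots x_j$ of each path side.

(b) On the hosts $Q_n$, $Q_n^\circ$, and $D_n$, it consists of $a_i$, $a_j$, all joints, and all $b_l$ with $l\notin\{i,j\}$.

In each case, $H_{ij}$ induces a cycle. ⋄

**Construction 2.** The host is $T_n$ or $T_n^\circ$. Every edge that is not a base edge forms a two-vertex habitat. For every edge $ij$ of $J$, add the habitat $V\setminus\{a_i,a_j\}$. ⋄

**Correctness.** We first compute the optima. We then show that every class in Theorem 1 contains suitable hosts.

**Lemma 1.** *In Construction 1, a largest omissible set has size $\alpha(J)$. In Construction 2, a smallest solution consists of all non-base edges and $n-\alpha(J)$ base edges.*

*Proof.* Consider Construction 1. For a used edge $e$, let $E_e=\{ij\in E(J): e\subseteq H_{ij}\}$. A set $M$ of used edges is omissible exactly if the sets $E_e$ with $e\in M$ are pairwise disjoint. Let $\delta(i)\neq\emptyset$ be the set of edges of $J$ at $i$. A used edge at $a_i$ has $E_e=\delta(i)$, so there is an omissible set of size $\alpha(J)$.

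Conversely, every $E_e$ contains some $\delta(i)$. We have just seen this for the edges at $a_i$. If $e\subseteq H_{1n}$, then $E_e\supseteq\delta(1)$. The only other used edges are those at $b_1$ and $b_n$ in part (b). They lie in all habitats except $H_{1n}$, so $E_e\supseteq\delta(2)$. Choosing such an $i$ for each edge of an omissible set $M$ gives $|M|$ distinct, pairwise non-adjacent vertices of $J$.

In Construction 2, all non-base edges must be built. With these edges, the habitat $V\setminus\{a_i,a_j\}$ has exactly two components, and only the $i$-th and $j$-th base edges join them. So the base edges that are built must form a vertex cover of $J$, and any vertex cover suffices. ∎

Let $K_{2,n}^+$ be $K_{2,n}$ with an edge between the two vertices of the small side. Let $T_n^+$ be $T_n$ with $z_1$ made adjacent to all other joints. Both are induced minors of their successors.

**Lemma 2.** *Let $\mathcal G$ be a closed class.*

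(i) *If $\mathcal G$ is not tame, then it contains all members of one of the sequences $K_n$, $\Theta_n^0$, $\Theta_n^1$, $\Theta_n^2$, $Q_n$, $Q_n^\circ$, $D_n$.*

(ii) *Let $\mathcal G$ be tame but not thin. If it is closed under topological minors, then it contains all $T_n^\circ$. If it is closed under induced minors, then it contains all members of one of the sequences $K_{2,n}^+$, $T_n$, $T_n^+$.*

*Proof.* We begin with a claim: for every $n$ and all sufficiently large $N$, a graph with a $K_{2,N}$ minor contains a subdivision of some $\Theta_n^s$.

Let $X,Y$ be the two branch sets of the small side. Every other branch set contains a path from a neighbor of $X$ to a neighbor of $Y$. Keep its last vertex $a_i$ and move the rest of the path to $X$. Attach the $a_i$ as marked leaves to a spanning tree of $X$, and likewise to a spanning tree of $Y$.

A tree with enough marked leaves contains a subdivided star with many marked leaves, or a *comb*: a path from which many disjoint paths of positive length lead to marked leaves. To see this, repeatedly prune unmarked leaves and suppress vertices of degree two. What remains has a vertex of large degree or a long path.

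Apply this to the first tree, and then to the second tree with only the surviving $a_i$ marked. If both results are combs, the Erdős–Szekeres theorem gives $n$ leaves that appear on them in the same or in opposite order. In every case we obtain a subdivision of some $\Theta_n^s$, proving the claim.

Since $\Theta_n^s\subseteq\Theta_{n+1}^s$, the claim has the following consequence.

(∗) If a class is closed under topological minors and every $K_{2,n}$ is a minor of one of its members, then it contains all $\Theta_n^s$ for some fixed $s$.

(i) For one of the sequences $K_n,K_{2,n},Q_n,D_n$, all members occur as induced minors in $\mathcal G$. If $\mathcal G$ is closed under induced minors, we are done. Otherwise it is closed under topological minors, and all $K_{2,n}$ or all $Q_n$ occur as minors. In the first case apply (∗). In the second, $\mathcal G$ contains all $Q_n^\circ$.

(ii) All $K_{2,n}$ or all $T_n$ occur as minors in $\mathcal G$. Suppose that $\mathcal G$ is closed under topological minors. As $\Theta_n^s$ contracts to $K_{2,n}$, tameness and (∗) rule out the first case. So $\mathcal G$ contains all $T_n^\circ$.

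Now let $\mathcal G$ be closed under induced minors. By tameness, its cliques have bounded size. If all $K_{2,N}$ occur as minors, contract the branch sets, delete the other vertices, and apply Ramsey's theorem to the large side. This gives $K_{2,n}$ or $K_{2,n}^+$ for every $n$. Tameness leaves only $K_{2,n}^+$ when $n$ is large.

Otherwise, some $K_{2,s}$ is excluded as a minor, and for every $N$ some member of $\mathcal G$ has $T_N$ as a spanning subgraph. Choose many independent tips, apply Observation 2 to them and the cycle of joints, and delete all unselected tips. We obtain members of $\mathcal G$ that consist of an arbitrarily long necklace $T_m$ and further edges between joints only.

Any four base edges, taken in increasing order, cut the cycle of joints into four arcs. Color the quadruple by recording, for each of the two pairs of opposite arcs, whether an edge joins that pair. For large $m$, Ramsey's theorem gives $n$ base edges all of whose quadruples have the same color. Contract the other base edges and delete their tips.

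Name the new joints $z_1,\dots,z_n$, where $z_1$ is the arc from the last selected edge around to the first. Either all or none of the non-consecutive pairs among $z_2,\dots,z_n$ are adjacent. For large $n$ none are, because cliques are bounded. Likewise, $z_1$ is adjacent to all or none of $z_3,\dots,z_{n-1}$. The graph is therefore $T_n^+$ or $T_n$. One of these outcomes occurs for infinitely many $n$, and closure gives its whole sequence. ∎

*Proof of Theorem 1.* (i) Fix a sequence from Lemma 2(i). For every sequence except $K_n$, Construction 1 is a polynomial-time reduction by Lemma 1, with $k$ equal to the number of used edges minus $p$. For $K_n$, we use that GBP is NP-hard when all habitats induce triangles [12, Theorem 1(i)]. Completing the host to a clique adds only unused edges.

For the intersection rate, take all triangles of $K_n$. On the other hosts, which have $O(n)$ edges, take all $\binom n2$ sets $H_{ij}$. In both cases $\lambda=\Omega(n)$.

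(ii) By (i), we may assume that $\mathcal G$ is tame and fix a sequence from Lemma 2(ii). Construction 2 proves hardness with unit costs on $T_n$ and $T_n^\circ$. On $K_{2,n}^+$ and $T_n^+$, use the instances for $K_{2,n}$ and $T_n$ and give each additional edge the cost $k+1$. ∎

The hosts $Q_n^\circ$ and $T_n^\circ$ give the following special cases.

**Corollary 1.** *GBP with cycle habitats is NP-hard on planar graphs of treewidth two and maximum degree three. GBP with arbitrary habitats is NP-hard on outerplanar graphs of maximum degree three.*

**Limits of the classification.** Our algorithm for $t$-thin hosts has an exponent that depends on $t$. The next result shows that this is necessary under standard assumptions.

**Proposition 1.** *GBP on planar $t$-thin hosts is W[1]-hard when parameterized by $t$. Under ETH, it has no $f(t)\,|I|^{o(t)}$-time algorithm for any computable function $f$.*

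*Proof.* Multicolored Clique asks for a clique with one vertex from each of $\kappa$ given disjoint classes $V_1,\dots,V_\kappa$. It is W[1]-hard, and under ETH it cannot be solved in time $f(\kappa)N^{o(\kappa)}$ on $N$-vertex graphs [6]. Assume that $\kappa\ge2$ and that each class has at least two vertices.

Arrange each $V_i$ as a path. Add a vertex $x$ adjacent to both ends of every path, and a vertex $y$ adjacent to all path vertices. Then $G-y$ consists of $\kappa$ cycles sharing $x$. It is outerplanar, so $G$ is planar. The habitats are

- every edge of $G-y$;
- the sets $V_i\cup\{y\}$;
- the sets $(\{x,y\}\cup V_i\cup V_j)\setminus\{u,v\}$, for $i\ne j$ and all $u\in V_i$, $v\in V_j$ that are non-adjacent in the input.

Let $k=|E(G-y)|+\kappa$. A solution within this budget consists of $E(G-y)$ and exactly one edge $ys_i$ with $s_i\in V_i$ for each $i$. Apart from $y$, the habitat of $u$ and $v$ is connected by $E(G-y)$. It is therefore connected exactly if $(s_i,s_j)\ne(u,v)$. So solutions correspond to multicolored cliques.

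It remains to show that $G$ is $(2\kappa+2)$-thin. Every cycle meets $\{x,y\}$, whereas $T_6$ has three disjoint cycles, so $T_6$ is not a minor. A $K_{2,t}$ minor gives a connected set in $G-y$ with at least $t-1$ neighbors in $G-y$. Such a set has at most two neighbors on each of the $\kappa$ cycles. Hence $t\le2\kappa+1$. ∎

**Proposition 2.** *Under ETH, there is a subgraph-closed class on which GBP-C is neither in P nor NP-hard. This remains true for unit costs, for cycle habitats, and for both together.*

*Proof.* In $K_{2,n}$, replace one edge at each $a_i$ by a path of length $2^{\lceil\sqrt n\rceil}$. Take all subgraphs of these graphs, for all $n$.

An $N$-vertex subgraph of the $n$-th graph that contains a cycle has $N\ge2^{\sqrt n}$. Its cycle rank is thus at most $n\le\log_2^2N$. A solution connects the ends of every used edge, so it omits at most $\log_2^2N$ used edges. Exhaustive search therefore takes quasi-polynomial time, and NP-hardness would contradict ETH.

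Construction 1(a) and Lemma 1 remain valid after the subdivision, since all edges of the path at $a_i$ have $E_e=\delta(i)$. A polynomial-time algorithm would solve Independent Set in time $2^{O(\sqrt n)}$, which also contradicts ETH [6]. ∎

## 4 Upper Bounds

We now show that all closed classes not covered by Theorem 1 are tractable.

### 4.1 Cycle habitats on tame hosts

**Theorem 2.** *There is a function $f$ such that every instance $I$ of GBP-C with cycle habitats on a $t$-tame host has intersection rate at most $f(t)$ and can be solved in time $f(t)\,|I|$.*

In this subsection, $G$ is $t$-tame, $w=w(t)$, and $\rho=R(t,t)$. The following lemma underlies both of our algorithms.

**Lemma 3.** *Every three-vertex path of $G$ lies on at most $h_0(t)=\rho^{4t^2w\rho}$ induced cycles.*

*Proof.* Let the path be $v_0v_1v_2$. Write each induced cycle containing it as a sequence that starts with $v_0,v_1,v_2$ and ends on returning to $v_0$. The prefixes with at least three entries form a rooted tree whose leaves are the cycles.

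Consider a proper prefix $v_0,\dots,v_p$ with $p\geq 2$. If $v_p$ is adjacent to $v_0$, the cycle must close, so the prefix has one child. Otherwise it has fewer than $\rho$ children by Observation 1(ii). It thus suffices to show that every cycle has at most $4t^2w\rho$ prefixes with more than one child.

Suppose that $C=(v_0,\dots,v_\ell)$, where $v_\ell=v_0$, has more. Then there is a set $P\subseteq\{2,\dots,\ell-2\}$ of more than $2t^2w\rho$ indices, all of the same parity, such that $v_0,\dots,v_p$ has several children for each $p\in P$.

*Step 1: Every $p\in P$ yields a detour.* We find a path $R_p$, disjoint from $C$, with two properties.

1. Its first vertex is adjacent to $v_p$, and none of its vertices has a neighbor among $v_1,\dots,v_{p-1}$.
2. Its last vertex has a neighbor among $v_{p+2},\dots,v_\ell$. Every other vertex has all its neighbors on $C$ in $\{v_p,v_{p+1}\}$.

Take an induced cycle $(v_0,\dots,v_p,u_1,\dots,u_s,v_0)$ with $u_1\ne v_{p+1}$. No $u_i$ has a neighbor among $v_1,\dots,v_{p-1}$, and only $u_1$ is adjacent to $v_p$. In particular, no $u_i$ equals $v_{p+1}$. Also $u_1\notin C$, because $C$ is induced.

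Let $j$ be least such that $u_j$ has a neighbor among $v_{p+2},\dots,v_\ell$. It exists because $u_s$ is adjacent to $v_\ell$. If $u_i\in C$ for some $1<i\le j$, then $u_i$ is one of $v_{p+2},\dots,v_{\ell-1}$, and $u_{i-1}$ contradicts the choice of $j$. So $R_p=u_1\dots u_j$ is as required.

*Step 2: Every vertex lies on at most $\rho$ detours.* Suppose that $z$ lies on $R_p$ for $\rho+1$ indices, the largest being $q$. Let $A=\{v_1,\dots,v_{q-1}\}$. By property 1 for $R_q$, the vertex $z$ has no neighbor in $A$. Delete $A$ and its neighbors from $G$, and let $B$ be the component containing $z$.

For each of the other $\rho$ indices $p$, walk from $z$ along $R_p$ towards its first vertex, which is adjacent to $v_p\in A$. Let $y_p$ be the first vertex on this walk with a neighbor in $A$. Then $y_p$ also has a neighbor in $B$, and it is not the last vertex of $R_p$. By property 2, its neighbors on $C$ form a nonempty subset of $\{v_p,v_{p+1}\}$. Since the indices have equal parity, the $\rho$ vertices $y_p$ are distinct. This contradicts Observation 1(i).

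*Step 3: The detours form an excluded induced minor.* By Step 2, no set of at most $2t^2w$ vertices meets all detours. Fact 2 gives $2t^2$ pairwise non-touching ones. For each of these, let $p'\le\ell$ be largest such that $v_{p'}$ has a neighbor in $R_p$. Then $p'\ge p+2$, and all neighbors of $R_p$ on $C$ lie among $v_p,\dots,v_{p'}$.

Suppose that $t+1$ of the intervals $[p,p']$ share a point, and let $q$ be their largest left end. The other $t$ satisfy $2\le p\le q-2$ and $p'\ge q$. The sets $\{v_2,\dots,v_{q-2}\}$ and $\{v_q,\dots,v_\ell\}$ do not touch. With these $t$ detours, they give $K_{2,t}$ as an induced minor, a contradiction.

Hence $2t$ of the intervals are pairwise disjoint. For these, put $M_p=\{v_{p+1},\dots,v_{p'-1}\}\ne\emptyset$. Select $t$ of them such that $R_p$ touches $M_p$ for all or for none of the selected $p$. Removing the selected sets $M_p$ from $C$ leaves $t$ pairwise non-touching arcs. Both $R_p$ and $M_p$ touch exactly the two arcs next to $M_p$, and neither touches the sets of another selected index. Contracting the arcs and the selected sets $R_p$ and $M_p$ gives $D_t$ or $Q_t$ as an induced minor, again a contradiction. ∎

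*Proof of Theorem 2.* By Observation 1(ii) and Lemma 3, two non-adjacent vertices lie on at most $h=\rho^2h_0(t)$ common induced cycles.

Delete all vertices that lie in no habitat; the host stays $t$-tame. Take a tree decomposition with bags of size at most $w$, and let $G^+$ arise by turning each bag into a clique. The graph $G^+$ is chordal, and each of its cliques lies in a bag. It has at most $w|V|$ edges and at most $w^2|V|$ triangles. By repeatedly splitting along a chord, we can triangulate any cycle of length $\ell\ge4$ with $\ell-3\ge\ell/4$ chords from $G^+$.

*Intersection rate.* If a cycle is induced in $G$, its chords in $G^+$ are non-adjacent pairs of $G$. Each such pair is a chord of at most $h$ induced cycles. Therefore
$$\sum_{H\in\mathcal H}|E(G[H])|\le(4hw+3w^2)\,|V|.$$
Every vertex is incident with at least two used edges, so there are at least $|V|$ used edges. Thus $\lambda\le4hw+3w^2$.

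*Algorithm.* Let $B$ be the bipartite incidence graph of used edges and habitats. We show that $B$ has bounded treewidth. Keep the decomposition tree, and replace each bag $W$ by the set of

- all used edges and three-vertex habitats contained in $W$, and
- all larger habitats with two non-adjacent vertices in $W$.

The new bags have size at most $w^2+w^3+hw^2$.

Let $e$ be an edge of a habitat $H$. The triangulation of $H$ has a triangle containing $e$, and this triangle lies in a bag. If $|H|\ge4$, two of its vertices are non-adjacent in $G$. So in every case $e$ and $H$ share a new bag.

The new bags containing an edge or a three-vertex habitat form a subtree, as an intersection of subtrees. Suppose that a larger habitat $H$ belongs to the new bags of two nodes but not to that of a node between them. Let $W$ be the old bag of the middle node. Then $W\cap H$ is a clique, so $H\setminus W$ is connected. The old bags meeting $H\setminus W$ hence form a subtree that avoids the middle node. This subtree contains both outer nodes, a contradiction.

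We can build $B$ in time $O(w|I|)$ by orienting $G$ with out-degrees below $w$ and scanning, for each habitat, the edges leaving its vertices. Being omissible is a first-order property of a vertex set of $B$. On graphs of bounded treewidth, a maximum-weight set with a fixed monadic second-order property can be found in linear time [1, 2]. ∎

### 4.2 Arbitrary habitats on thin hosts

**Theorem 3.** *There is a function $f$ such that GBP-C on $t$-thin hosts is solvable in time $|I|^{f(t)}$.*

Here unboundedly many habitats can cross a small separator, so we cannot keep track of them individually. We instead show that partial solutions have only polynomially many different effects on the rest of the graph. In this subsection, $t$ is fixed, $G$ is $t$-thin, and $w=w(t+2)$.

**Lemma 4.** (i) *Every edge of $G$ lies on at most $h_1=t\cdot h_0(t+2)$ induced cycles.*

(ii) *The cycles of $G$, induced or not, have at most $(|V|+1)^{t^2w+1}$ different vertex sets.*

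*Proof.* (i) For an edge $xy$, let $S$ be the set of vertices $v\ne x$ such that the path $xyv$ lies on an induced cycle $C_v$. Each path $C_v-\{y,v\}$ contains $x$ and a neighbor of $v$, but no vertex of $S$. The union of these paths forms a $K_{2,|S|}$ minor with $\{y\}$ and the vertices of $S$. Hence $|S|<t$, and Lemma 3 applies.

(ii) Let $Z$ be a cycle. Call a connected set outside $Z$ a *bypass* if it has at least two neighbors on $Z$. By Observation 2, $t^2$ disjoint bypasses would give a $T_t$ minor. By Fact 2, some set $Y\subseteq V\setminus V(Z)$ of size at most $t^2w$ therefore meets all bypasses.

Consider the block of $G-Y$ containing $Z$. Any component of this block minus $V(Z)$ would be a bypass avoiding $Y$. So the block has vertex set $V(Z)$. There are at most $(|V|+1)^{t^2w}$ choices for $Y$, each with at most $|V|$ blocks. ∎

For $A\subseteq E$, let $\bar A=E\setminus A$. Let $\partial A$ be the set of vertices incident with edges of both $A$ and $\bar A$.

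**Definition 1.** An edge set *links* an edge $e$ in $U\subseteq V$ if it contains a path between the ends of $e$ whose vertices all lie in $U$. For $F,F'\subseteq A$, write $F\equiv_AF'$ if, for all $X\subseteq\bar A$, $e\in\bar A$, and $U\subseteq V$,
$$F\cup X\text{ links }e\text{ in }U\iff F'\cup X\text{ links }e\text{ in }U.$$

This equivalence relation is defined by one monadic second-order formula with vertex and edge set variables. By Fact 1 and Courcelle's theorem [2, 5], we can test it in linear time.

It is also compatible with unions. If $A_1,A_2$ are disjoint and $F_i\equiv_{A_i}F_i'$ for $i=1,2$, then exchanging one part at a time shows that
$$F_1\cup F_2\equiv_{A_1\cup A_2}F_1'\cup F_2'.\tag{1}$$

**Lemma 5.** *If $|\partial A|\le w$, then the number of classes of $\equiv_A$ is bounded by a polynomial in $|V|$ that depends only on $t$.*

*Proof.* We identify paths and cycles with their edge sets. A *trace* is a nonempty set $L=Z\cap A$, where $Z\not\subseteq A$ is a cycle of $G$. It consists of vertex-disjoint paths with ends in $\partial A$. Its *pattern* records $V(L)\cap\partial A$ and the pairs of ends of its paths. The number of patterns is bounded in terms of $w$.

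If a trace $L'$ has the same pattern as $L=Z\cap A$, then $(Z\setminus A)\cup L'$ is a cycle. Indeed, a common vertex of $L'$ and $Z\setminus A$ lies in $\partial A$, and hence in $V(L)$. It is thus an end of a path of $L$, and $L'$ joins the same pairs of ends.

A trace $L\subseteq F$ is *tight in $F$* if it contains every edge of $F$ with both ends in $V(L)$. The *signature* of $F\subseteq A$ is the set of all pairs $(\text{pattern of }L,\,V(L))$ with $L$ tight in $F$. The lemma follows from three claims.

*Sets with equal signatures are equivalent.* Let $F,F'$ have equal signatures. Suppose that $F\cup X$ links $e$ in $U$, and take a shortest witnessing path $P$. If $P$ avoids $A$, it is also a witness for $F'\cup X$.

Otherwise $Z=P\cup\{e\}$ is a cycle. Its trace $L$ is tight in $F$, since a further edge of $F$ inside $V(L)$ would shorten $P$. So $F'$ contains a trace $L'$ with the same pattern and vertex set. The cycle $(Z\setminus A)\cup L'$ lies in $U$ and contains $e$, and its other edges belong to $F'\cup X$. Hence $F'\cup X$ links $e$ in $U$. The converse is symmetric.

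*A signature has boundedly many elements.* Fix a pattern, let $S\subseteq\partial A$ be its vertex set, and fix a cycle $Z$ whose trace has this pattern. Let $G'$ consist of $Z\setminus A$ and the edges of $F$ with no end in $\partial A\setminus S$. As a subgraph of $G$, it is $t$-thin.

For every tight trace $L$ with this pattern, $(Z\setminus A)\cup L$ is a cycle of $G'$. We show that it is induced. A chord belongs to $F$, so by tightness it has an end outside $V(L)$. That end is incident with $Z\setminus A$ and hence lies in $\partial A\setminus S$, contrary to the definition of $G'$.

These induced cycles are distinct, and all contain the nonempty set $Z\setminus A$. By Lemma 4(i) applied to $G'$, there are at most $h_1$ of them.

*The elements come from a set of polynomial size.* Let $L=Z\cap A$. A vertex outside $\partial A$ belongs to $V(L)$ exactly if it lies on $Z$ and is incident with an edge of $A$. Thus the pattern and $V(Z)$ determine $V(L)$, and Lemma 4(ii) applies. ∎

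The algorithm stores a class for each side of a cut. This scheme is borrowed from the algorithms of Bui-Xuan, Telle, and Vatshelle [3] for domination-type problems.

*Proof of Theorem 3.* Say that $F$ *serves* $e$ if it links $e$ in every habitat containing $e$. Since every $G[H]$ is connected, $F$ connects all habitats exactly if it serves all edges.

Assume that $|E|\ge3$. From a tree decomposition we compute a branch decomposition of width at most $w$ [2, 14]. This is a tree whose leaves are the edges of $G$ and whose inner nodes have degree three. Replace each tree edge by two opposite arcs. For an arc $a$, the set $A_a$ of leaves on the side of its tail satisfies $|\partial A_a|\le w$.

If $a$ leaves a leaf $e$, then $A_a=\{e\}$. Otherwise $A_a$ is the disjoint union of $A_{a'}$ and $A_{a''}$, where $a',a''$ enter the tail of $a$ along the other two tree edges.

In order of increasing $|A_a|$, we compute one representative of each class of $\equiv_{A_a}$. At a leaf $e$, the candidates are $\emptyset$ and $\{e\}$. Otherwise they are the unions of a representative for $a'$ and one for $a''$, which reach every class by (1). We discard equivalent duplicates. By Lemma 5, this takes polynomial time.

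A *labeling* chooses a set $F_e\subseteq\{e\}$ for every leaf $e$ and a representative $R_a$ for every arc $a$, subject to three conditions.

(a) If $a$ leaves the leaf $e$, then $R_a\equiv_{A_a}F_e$.

(b) If $a$ leaves an inner node, then $R_a\equiv_{A_a}R_{a'}\cup R_{a''}$.

(c) If $a$ enters the leaf $e$, then $R_a\cup F_e$ serves $e$.

Let $F=\bigcup_eF_e$. By (1) and induction on $|A_a|$, conditions (a) and (b) hold exactly if $R_a\equiv_{A_a}F\cap A_a$ for all arcs $a$. In that case, Definition 1 with $X=F_e$ shows that (c) holds exactly if $F$ serves every edge. Labelings thus correspond to the edge sets that connect all habitats.

Each tree edge carries one of polynomially many pairs of representatives, and each condition involves only the choices at one node. Root the tree. For every tree edge and every pair on it, compute the cheapest valid labeling of the subtree below by trying all choices at its lower end. This yields a minimum-cost solution in polynomial time. ∎

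Theorems 1–3 combine into the two dichotomies.

**Corollary 2.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\mathcal G$ be closed under induced minors or under topological minors.*

(i) *GBP-C with cycle habitats is polynomial-time solvable on $\mathcal G$ if and only if $\mathcal G$ is tame. This holds if and only if such instances have bounded intersection rate.*

(ii) *GBP-C with arbitrary habitats is polynomial-time solvable on $\mathcal G$ if and only if $\mathcal G$ is thin.*

*In all other cases, the respective problem is NP-hard.*

## 5 Conclusion

On closed classes, every hard case for cycle habitats is explained by one of four sequences of induced minors. Cliques and $K_{2,n}$ already appear in the reductions of Herkenrath et al. [12], and two necklaces complete the list. For arbitrary habitats, the list consists of the minors $K_{2,n}$ and $T_n$.

Three questions remain open. Our bounds grow very quickly with $t$, and we do not know whether an $|I|^{O(t)}$-time algorithm matches Proposition 1. For arbitrary habitats on induced-minor-closed classes, two of our reductions use edge costs, so the unit-cost boundary may differ. Finally, the habitats on the necklaces are long, and the classification of hosts for cycles of one fixed length is a separate problem.
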